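# Componentwise Minimum Density Power Divergence Estimation in Growing Dimensions: Asymptotic Normality, Consistency and Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

The componentwise minimum density power divergence estimator of multivariate location and scatter was designed for data with many variables, but its consistency and asymptotic normality were established only for a fixed dimension $p$. We study this estimator when $p$ grows with the sample size $n$, under elliptical models that include the normal and all multivariate $t$ families. For well-conditioned correlation matrices, every standardized linear contrast of the $p(p+3)/2$ estimated parameters is shown to be within Wasserstein distance $C\sqrt{p/n}$ of the standard normal law. Thus the usual sandwich approximation remains valid with $o(n^2)$ parameters. Under normality this rate is exact, and centring at the mean improves it to $C/\sqrt n$ in every dimension. For arbitrary scatter matrices, we also prove an operator norm bound of the same order as that of the Gaussian sample covariance matrix. Finally, for independent normal components, we find the exact ratio $p/n$ at which the estimator loses positive definiteness.

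## 1 Introduction

Robust estimation of location and scatter becomes computationally difficult as the number of variables increases. Chakraborty et al. (2024) [5] addressed this problem by applying the density power divergence (DPD) of Basu et al. (1998) [3] to one or two variables at a time. Their main theorem (Theorem 3 of [5]) gives consistency and asymptotic normality of the resulting componentwise minimum DPD estimator (CMDPDE), and asymptotic positive definiteness follows from it. These results concern a suitable sequence of roots of the estimating equations, with $p$ fixed. More recently, Ghosh et al. (2026) [7] proved consistency and asymptotic normality of a related composite DPD estimator in a given finite dimensional model.

Asymptotic normality with a growing number of parameters was studied by Portnoy (1988) [18] and He and Shao (2000) [11], among others. For general smooth models they require, up to logarithmic factors, that the squared number of parameters be $o(n)$. Here that would mean $p=o(n^{1/4})$. For smooth functionals of the Gaussian sample covariance matrix, Koltchinskii (2021) [14] went much further by treating the bias and the fluctuation of the remainder separately.

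On the side of consistency, Koltchinskii and Lounici (2017) [15] showed that the operator norm error of the Gaussian sample covariance matrix has order $\|\Sigma\|(\sqrt{r/n}+r/n)$, where $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Among pairwise methods, Kendall's tau has been analysed under elliptical models, with a factor involving $\log p$, by Wegkamp and Zhao (2016) [20] and Han and Liu (2017) [10]. Mitra and Zhang (2014) [16] obtained the order $\sqrt{p/n}+p/n$ for Gaussian copulas with bounded spectrum.

These results do not cover the CMDPDE, whose entries solve non-convex problems involving estimated nuisance parameters. In this article we develop its theory in growing dimensions, for the global minimizers themselves. The main findings are as follows.

- **Asymptotic Normality:** All linear contrasts are asymptotically normal, with the covariance matrix given in [5], whenever $p=o(n)$ and the correlation matrix is well conditioned. No sparsity is needed.
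- **Sharpness:** Under normality, the condition $p=o(n)$ is also necessary for every tuning parameter $\beta\in(0,1]$. Bias is the only obstruction.
- **Consistency:** The Koltchinskii–Lounici bound holds for every positive definite scatter matrix, even under the Cauchy model.
- **Positive Definiteness:** We give a finite sample guarantee, and an exact threshold for independent normal components.

We assume throughout that the model is correctly specified. The fixed dimensional results of [5] also allow misspecification, and we do not extend that part of them.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 contains concluding remarks. Proofs and algebraic calculations are given in the Appendices.

## 2 Model Set-up and the Estimation Procedure

### 2.1 Elliptically Symmetric Distributions

We observe
$$X_i=\mu+S_iDZ_i,\qquad Z_i\sim N_p(0,R),\qquad 1\le i\le n,$$
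where $p\ge2$, $D=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ has positive diagonal, and $R=((\rho_{jk}))$ is a positive definite correlation matrix. The $S_i$ are copies of a positive variable $S$ with a known law, and all the $S_i$ and $Z_i$ are independent. The scatter matrix is $\Sigma=DRD=((\sigma_{jk}))$. These normal scale mixtures are exactly the elliptical families that are consistent under marginalization in all dimensions (Kano (1994) [13]).

Let $f_d$ be the density of $S$ times an independent $N_d(0,I)$ vector. For a fixed $\beta\in(0,1]$ and $d\in\{1,2\}$, write
$$f_d^\beta(x)=g_d(|x|^2),\qquad c_d=\int f_d^{1+\beta}.$$
The functions $g_d$ are strictly decreasing.

### 2.2 The Componentwise MDPDE

Let $\theta_j=(\mu_j,\sigma_j^2)$, and let $\theta$ collect all the $\theta_j$ and all $\rho_{jk}$ with $j<k$. Put
$$V_j(x,\theta_j)=\int f^{1+\beta}-\Big(1+\frac1\beta\Big)f^\beta(x_j),$$
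where $f$ is the model density of the $j$-th component. Define $V_{jk}(x,\theta_j,\theta_k,\rho_{jk})$ in the same way from the model density of the pair $(j,k)$. With $P_n$ denoting the sample average, set $H_{jn}=P_nV_j$ and $H_{jkn}=P_nV_{jk}$. The CMDPDE $\hat\theta$ is obtained in two steps.

**Step 1:** For each $j$, let $\hat\theta_j$ be the global minimizer of $H_{jn}$.

**Step 2:** For each $j<k$, let $\hat\rho_{jk}$ be the global minimizer of $H_{jkn}(\hat\theta_j,\hat\theta_k,\cdot)$ on $(-1,1)$.

Then $\hat R=((\hat\rho_{jk}))$ has unit diagonal, and $\hat\Sigma=((\hat\sigma_j\hat\sigma_k\hat\rho_{jk}))$.

To define the estimator on every sample, we use the median and the squared median absolute deviation in Step 1 if there is no unique minimizer. In Step 2 we use the midpoint of the infimum and supremum of the set of minimizers, or $0$ if this set is empty. The estimator is then equivariant under shifts, rescalings and sign changes of each component. We may therefore work with the *standardized* data $Y_i=S_iZ_i$, for which $\mu=0$ and $D=I$.

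Let $\zeta(x,\theta)$ stack the derivatives $\partial V_j/\partial\theta_j$ and $\partial V_{jk}/\partial\rho_{jk}$. Define
$$B=\mathrm E\,\frac{\partial\zeta}{\partial\theta^\top},\qquad \iota=-B^{-1}\zeta,\qquad \Gamma=\operatorname{Var}(\iota)=B^{-1}\operatorname{Var}(\zeta)B^{-\top}.$$
Here $\iota$ is the influence function and $\Gamma$ is the asymptotic covariance matrix in Theorem 3 of [5]. For standardized data, we write the $\rho_{jk}$-coordinate of $\iota$ as $\psi_{\rho_{jk}}(y_j,y_k)$.

## 3 Theoretical Results

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L_q$ norm. We write $\mathbf S=(S_1,\dots,S_n)$ and $z_j=(Z_{1j},\dots,Z_{nj})$.

### 3.1 Asymptotic Properties

#### 3.1.1 Technical Assumptions

**Assumption 1.** The functions $g_1,g_2$ are finite and infinitely differentiable on $[0,\infty)$. For some $\epsilon>0$, we have $\mathrm ES^\epsilon<\infty$ and $|g_d^{(m)}(t)|\le C_m(1+t)^{-m-\epsilon}$ for all $m\ge0$ and $t\geq 0$.

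This holds for the normal family. It also holds for the $t_\nu$ family with any $\nu>0$, where $g_d(t)\propto(1+t/\nu)^{-\beta(\nu+d)/2}$.

**Assumption 2.** The eigenvalues of $R$ lie in $[1/K,K]$.

The positive constants $c,C,n_0$ depend only on $\beta$ and the law of $S$, while $c_K,C_K$ may also depend on $K$. Throughout, $n\ge n_0$.

#### 3.1.2 Properties of the Estimators in the Bivariate Case $(p=2)$

Our first result describes the remainder $F=\hat\theta-\theta-P_n\iota$, whose correlation coordinate is denoted by $F_{12}$.

**Theorem 1** [Uniform Expansion]. *Under Assumption 1, for standardized bivariate data and every $\rho\in(-1,1)$, the matrix $B$ is invertible and the following hold.*

*(a) $\Pr(|\hat\theta-\theta|>t)\le Ce^{-cnt^2}$ for $0\le t\le1$, and $\|F\|_8\le C/n$.*

*(b) $|\iota|\le C$ and $|\psi_\rho-\psi_0|\le C|\rho|$ everywhere. Moreover,*
$$\psi_0(y_1,y_2)=\int u_\lambda(y_1)v_\lambda(y_2)\,\pi(d\lambda) \tag{1}$$
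*for a finite measure $\pi$ and odd functions $u_\lambda,v_\lambda$ bounded by $1$.*

*(c) $\|\mathrm E(F_{12}\mid\mathbf S,z_j)\|_2\le C|\rho|/n$ for $j=1,2$.*

#### 3.1.3 Properties of the Estimators under the General Multivariate Set-up

For a non-zero $a\in\mathbb R^{p(p+3)/2}$, let
$$T_a=\frac{\sqrt n\,a^\top(\hat\theta-\theta)}{(a^\top\Gamma a)^{1/2}}.$$
Let $d_W(T)$ be the Wasserstein distance of $T$ from $N\sim N(0,1)$, that is, the supremum of $|\mathrm E\phi(T)-\mathrm E\phi(N)|$ over $1$-Lipschitz functions $\phi$. The following is our main result.

**Theorem 2** [Asymptotic Normality]. *Under Assumptions 1 and 2, $\Gamma$ is positive definite and, for every $p$,*
$$\sup_{a\neq0}d_W(T_a)\le C_K\sqrt{p/n}.$$

**Remark 1.** For fixed $p$, the Cramér–Wold device recovers the conclusion of Theorem 3 of [5]. Adding up the entrywise bounds of Theorem 1(a) would only control the remainder for $p=o(\sqrt n)$. The larger range comes from the factor $|\rho|$ in Theorem 1(c), together with a variance inequality for sums of pairwise statistics (Lemma 3).

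Our next result needs no condition on the eigenvalues.

**Theorem 3** [Consistency and Positive Definiteness]. *Under Assumption 1, for every $p$ and every positive definite $\Sigma$, we have $\mathrm E|\hat\mu-\mu|^2\le C\operatorname{tr}\Sigma/n$. With $r=\operatorname{tr}\Sigma/\|\Sigma\|$,*
$$\sqrt{\frac rn}-C\frac rn\le\frac{(\mathrm E\|\hat\Sigma-\Sigma\|^2)^{1/2}}{\|\Sigma\|}\le C\Big(\sqrt{\frac rn}+\frac rn\Big). \tag{2}$$
*Furthermore,*
$$\Pr(\hat\Sigma\text{ is not positive definite})\le\frac{C\|R\|}{\lambda_{\min}(R)^2}\,\frac pn.$$

### 3.2 Example: Normal Model Family

#### 3.2.1 Sharpness of the Normal Approximation

**Theorem 4** [Exact Rate]. *Let $S=1$ and let Assumption 2 hold. For every $p$,*
$$\sup_{a\ne0}d_W(T_a-\mathrm ET_a)\le\frac{C_K}{\sqrt n}$$
*and*
$$c_K\sqrt{p/n}\le\sup_{a\ne0}|\mathrm ET_a|\le\sup_{a\ne0}d_W(T_a)\le C_K\sqrt{p/n}.$$
*Consequently, along any sequence of such models with $K$ fixed, $T_{a_n}\overset d\to N(0,1)$ for all sequences $(a_n)$ if and only if $p/n\to0$.*

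**Remark 2.** Suppose that $a$ puts no weight on the variances. Since $\hat\mu$ is unbiased by symmetry, Theorem 1(c) and inequality (9) below give $|\mathrm ET_a|\le C_K\|R-I\|_F/\sqrt n$. In particular, under independence, all contrasts of the estimated means and correlations are asymptotically normal however fast $p$ grows.

#### 3.2.2 The Threshold for Positive Definiteness

Let $\kappa=(1+\beta)^3(1+2\beta)^{-3/2}$, which is the reciprocal of the asymptotic efficiency of $\hat\mu_j$.

**Theorem 5** [Exact Threshold]. *Let $S=1$, let $\Sigma$ be diagonal, and let $p/n\to\gamma\in(0,\infty)$. Then*
$$\lambda_{\min}(\hat R)\overset p\to1-\kappa+\kappa(1-\sqrt\gamma)_+^2.$$
*Hence the probability that $\hat\Sigma$ is positive definite tends to $1$ if $\gamma<\gamma_\beta$ and to $0$ if $\gamma>\gamma_\beta$, where*
$$\gamma_\beta=\big(1-\sqrt{1-1/\kappa}\big)^2.$$

| $\beta$ | 0.1 | 0.3 | 0.5 | 0.7 | 1 |
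|---|---|---|---|---|---|
| $\gamma_\beta$ | 0.790 | 0.517 | 0.357 | 0.257 | 0.166 |

*Table 1: Critical values of $p/n$ for positive definiteness.*

The proof reduces $\hat R$ to an affine function of a sample covariance matrix. Bandeira et al. (2017) [1] used a reduction of this kind for the limiting spectral distribution of Kendall's tau.

## 4 Concluding Remarks

At the model, the normal approximation for the CMDPDE remains valid when the parameters far outnumber the observations, and under normality $p=o(n)$ is its exact range. The scatter estimator is consistent in operator norm whenever the effective rank is $o(n)$. Table 1 shows that a larger tuning parameter reduces the range of dimensions in which the estimate is positive definite, in addition to its known cost in efficiency. Misspecified distributions and the estimation of $\Gamma$ in growing dimensions remain to be studied.

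## Appendix A: Proofs of the Theorems

We use the following known results.

- **(F1)** If $\xi_i$ are i.i.d. and centred with variance $s^2$, then $d_W(\sum_{i\le n}\xi_i/(s\sqrt n))\le\mathrm E|\xi_1|^3/(s^3\sqrt n)$ (Goldstein (2010) [8]).
- **(F2)** If $Z\sim N(0,A)$ and $\phi$ is Lipschitz, then $\|\phi(Z)-\mathrm E\phi(Z)\|_4\le C\|A\|^{1/2}\|\nabla\phi(Z)\|_4$ (Pisier (1986) [17]).
- **(F3)** If $Z\sim N(0,R)$ and $R\preceq\operatorname{diag}(q_j)$, then $\mathrm E\prod_j\phi_j(Z_j)\le\prod_j\|\phi_j(Z_j)\|_{q_j}$ for measurable $\phi_j\ge0$ (Chen et al. (2015) [6], Theorem 1).
- **(F4)** Consider an $n\times p$ array of i.i.d. variables with unit variance and finite fourth moment. If $p/n\to\gamma\in(0,1)$, the smallest eigenvalue of its mean-centred sample covariance matrix tends to $(1-\sqrt\gamma)^2$ in probability (Xiao and Zhou (2010) [21]).

### A.1 Proof of Theorem 1

For $U\sim f_d$, a $d\times d$ matrix $M$ and $b\in\mathbb R^d$, put
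$$J(M,b)=c_d-(1+1/\beta)\,\mathrm Eg_d(|MU+b|^2),\qquad G(M,b)=|\det M|^\beta J(M,b).$$
For invertible $M$, the quantity $G+c_d/\beta$ is the DPD between $f_d$ and $|\det M|f_d(M\cdot+b)$. Let $J_n,G_n$ be the empirical versions of $J,G$, and let $\omega=\sup|J_n-J|$.

On $\mathcal N=\{\|M-I\|+|b|\le1/2\}$, the quantities $1+|Mu+b|$ and $1+|u|$ are comparable. Assumption 1 therefore bounds each $(M,b)$-derivative of $|\det M|^\beta g_d(|Mu+b|^2)$ on $\mathcal N$, uniformly in $u$.

**Lemma 1.**

*(i) If $\omega\le c_d/2$ and $J_n(M,b)\le0$, then $\|M\|+|b|\le C$.*

*(ii) For each $\eta>0$ there is $\eta'>0$ such that $\omega\le\eta'$ and $G_n(M,b)\le-c_d/\beta+\eta'$ imply $\|M^\top M-I\|+|b|\le\eta$.*

*(iii) At $(I,0)$ the gradient of $G$ vanishes, and its Hessian is positive definite on the directions $(\dot M,\dot b)$ with $\dot M$ symmetric.*

*Proof.* The projections of $U$ on unit vectors have the bounded density $f_1$, and $g_d$ vanishes at infinity. Hence $J\to c_d$ as $\|M\|\to\infty$, uniformly in $b$. The same holds as $|b|\to\infty$ with $M$ bounded. This proves (i).

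For small $\eta'$, part (i) confines the points in (ii) to a compact set, on which $|G_n-G|\le C\omega$. The function $G$ is continuous, and it attains its minimum $-c_d/\beta$ only when $M^\top M=I$ and $b=0$. Compactness gives (ii).

The gradient vanishes at this minimum. Fatou's lemma, applied to the non-negative integrand of the DPD, bounds the Hessian below by $(1+\beta)\int f_d^{\beta-1}\dot f^2$, where
$$\dot f(u)=f_d(u)\operatorname{tr}\dot M+\nabla f_d(u)^\top(\dot Mu+\dot b).$$
If $\dot f\equiv0$, taking $u=0$ gives $\operatorname{tr}\dot M=0$. Since $\nabla f_d(u)$ is a negative multiple of $u$, we then have $u^\top(\dot Mu+\dot b)\equiv0$, so $(\dot M,\dot b)=0$. ∎

Write $R_\tau$ for the $2\times2$ correlation matrix with off-diagonal entry $\tau$, and put $U_i=R_\rho^{-1/2}Y_i\sim f_2$. Consider the three samples $(Y_{i1})$, $(Y_{i2})$ and $(U_i)$. Let $\Delta$ be the maximum, over these samples, of $\omega$ and of the absolute derivatives of $G_n-G$ of order at most four on $\mathcal N$.

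As $g_d$ is monotone, $\omega$ is controlled by the empirical process over the VC class of sets $\{u:|Mu+b|\le t\}$. The other classes are uniformly bounded and Lipschitz in a bounded finite dimensional parameter. Thus $\mathrm E\Delta\le C/\sqrt n$ by Theorem 2.14.1 of [19], and the bounded differences inequality yields
$$\Pr(\Delta>t)\le Ce^{-cnt^2},\qquad t\ge0. \tag{3}$$
The constants do not depend on $\rho$, because the law of each sample does not. Let $\mathcal E=\{\Delta\le c_0\}$ for a sufficiently small constant $c_0$.

**The marginal estimators.** We have $H_{jn}(\mu,\sigma^2)=G_n(1/\sigma,-\mu/\sigma)$. On $\mathcal E$, Lemma 1 places the sublevel set $\{H_{jn}\le H_{jn}(0,1)\}$ inside a small ball about $(0,1)$, on which the Hessian is at least $cI$. The gradient at $(0,1)$ is $O(\Delta)$. So the global minimizer exists and is unique. Writing $\vartheta=(\theta_1,\theta_2)$, with influence function $\iota_\vartheta$, Taylor's formula gives
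$$|\hat\vartheta-\vartheta|\le C\Delta,\qquad \hat\vartheta-\vartheta=P_n\iota_\vartheta+O(\Delta^2)\quad\text{on }\mathcal E. \tag{4}$$

To deal with the complement of $\mathcal E$, we show that $\|\hat\theta\|_{16}\le C$. Put $c'=\beta c_1/(1+\beta)$ and choose $0<\eta\le1/4$ with $\eta g_1(0)\le c'/2$. Let $T$ be the $\lceil(1-\eta)n\rceil$-th smallest of the $|Y_{ij}|$, $i\le n$. As $c_1<g_1(0)$, there is a constant $A$ with $g_1(A^{-2})\ge c_1$. Then
$$H_{jn}(0,A^2T^2)\le-\tfrac12c_1(AT)^{-\beta},\qquad\text{whereas}\qquad H_{jn}(\mu,\sigma^2)\ge-C\sigma^{-\beta}.$$
Any minimizer therefore has $\hat\sigma_j\le CT$.

The minimum is negative, so the average of $g_1((Y_{ij}-\hat\mu_j)^2/\hat\sigma_j^2)$ exceeds $c'$. Some term with $|Y_{ij}|\le T$ must then exceed $c'/2$, which gives $|\hat\mu_j|\le CT$. The median and the median absolute deviation satisfy the same bounds. Finally, $\Pr(T>t)\le2^n(Ct^{-\epsilon})^{\eta n}$, so $\|T\|_{32}\le C$ for $n\ge n_0$. This proves the moment bound.

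**The correlation estimator.** Put $\delta=\sqrt{1-\rho^2}$ and write a trial correlation as $\tau=\rho+\delta^2t$. In the basis $(1,\pm1)/\sqrt2$,
$$N(t):=R_\tau^{-1/2}R_\rho^{1/2}=\operatorname{diag}\big(\{1+(1-\rho)t\}^{-1/2},\{1-(1+\rho)t\}^{-1/2}\big).$$
For trial marginal parameters $(\mu,D)$, let
$$v=(W,w)=\big(R_\rho^{-1/2}(D^{-1}-I)R_\rho^{1/2},\,-R_\rho^{-1/2}D^{-1}\mu\big).$$
A change of variables shows that
$$H_{12n}=\delta^{-\beta}\Phi_n(t,v),\qquad \Phi_n(t,v)=G_n\big(N(t)(I+W),N(t)w\big).$$

Let $\Phi=\mathrm E\Phi_n$. On a fixed neighbourhood of the origin, the derivatives of $\Phi$ up to order four are $O(1)$ and those of $\Phi_n-\Phi$ are $O(\Delta)$, uniformly in $\rho$. Since $\|N'(0)\|\ge1/2$, Lemma 1(iii) gives $\Phi_{tt}(0,0)\ge c$. In particular, the block triangular matrix $B$ has invertible diagonal blocks.

Near $\vartheta$, the first two derivatives of $v$ with respect to the marginal parameters are $O(1/\delta)$. By the chain rule,
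$$P_n\psi_\rho=-\delta^2\,\frac{\partial_t\Phi_n(0,0)+\Phi_{tv}(0,0)\,v'(\vartheta)P_n\iota_\vartheta}{\Phi_{tt}(0,0)}. \tag{5}$$
Hence $|P_n\psi_\rho|\le C\delta\Delta$. The same formula for a single observation gives $|\psi_\rho|\le C$.

We claim that, on $\mathcal E$,
$$|\hat\rho-\rho-P_n\psi_\rho|\le C\Delta^2. \tag{6}$$
Fix a sufficiently large constant $A_0$ and consider two cases.

*Case 1: $\delta>A_0\Delta$.* By (4), the value $\hat v$ of $v$ at $\hat\vartheta$ is $O(\Delta/\delta)$, and so is small. By Lemma 1(ii), any $t$ with $\Phi_n(t,\hat v)\le\Phi_n(0,\hat v)$ has $N(t)^2$ close to $I$. Such a $t$ lies in a small interval on which $\partial_t^2\Phi_n(t,\hat v)\ge c$. The global minimizer $\hat t$ therefore exists, is unique and is $O(\Delta/\delta)$. Taylor's formula gives
$$0=\partial_t\Phi_n(0,0)+\Phi_{tt}(0,0)\hat t+\Phi_{tv}(0,0)\hat v+O(\Delta^2/\delta^2).$$
Also $\hat v=v'(\vartheta)P_n\iota_\vartheta+O(\Delta^2/\delta)$. Multiplying by $\delta^2$ and using (5) proves (6).

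*Case 2: $\delta\le A_0\Delta$.* By sign equivariance, take $\rho\ge0$, so that $1-\rho\le C\Delta^2$. Up to a positive factor not depending on $\tau$, the criterion is $(1-\tau^2)^{-\beta/2}J_n(M_\tau,b_\tau)$, where, in the same basis,
$$(M_\tau,b_\tau)=R_\tau^{-1/2}\big(\hat D^{-1}R_\rho^{1/2},-\hat D^{-1}\hat\mu\big)=R_\tau^{-1/2}\big\{(\operatorname{diag}(\sqrt2,0),0)+O(\Delta)\big\}.$$
At $\tau_0=1-A_1^2\Delta^2$, this pair is arbitrarily close to $(\operatorname{diag}(1,0),0)$ if we first take $A_1$ large and then $c_0$ small. Since $J(\operatorname{diag}(1,0),0)\le J(I,0)=-c_2/\beta$, the criterion at $\tau_0$ is at most $-c\Delta^{-\beta}$.

Wherever the criterion is non-positive, Lemma 1(i) gives $\|M_\tau\|\le C$. This restricts $\tau$ to a compact subset of $(-1,1)$, so minimizers exist. It also forces $1+\tau\ge c$. As $J_n\ge-C$, comparison with $\tau_0$ shows that every minimizer has $1-\tau\le C\Delta^2$. Thus both $\hat\rho-\rho$ and $P_n\psi_\rho$ are $O(\Delta^2)$, and (6) follows.

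Part (a) follows from (3), (4), (6) and the moment bound.

**Proof of (b).** Boundedness of $\iota$ follows from the preceding estimates. Given $(S,Z_1)$, the second coordinate $Z_2$ of one latent vector has law $N(\rho Z_1,1-\rho^2)$. Differentiating its density shows that, for bounded $\phi$,
$$\big|\partial_\rho^m\,\mathrm E_\rho\{\phi(Y)\mid S,Z_1\}\big|\le C\sup|\phi|\,(1+|Z_1|)^m,\qquad m\le3,\quad|\rho|\le\tfrac12. \tag{7}$$
Together with the bounded derivatives of $\zeta$, this shows that $B^{-1}$ and $\iota(y)$ have three bounded $\rho$-derivatives on $[-1/2,1/2]$, uniformly in $y$. Hence $|\psi_\rho-\psi_0|\le C|\rho|$ on this interval. Outside it, the bound follows from boundedness.

At $\rho=0$, the last coordinate of $\zeta$ is a constant multiple of $y_1y_2g_2'(|y|^2)$. Its derivative with respect to any marginal parameter remains odd in one coordinate, and so has mean zero. Thus the last row of $B$ vanishes off the diagonal, and $\psi_0\propto y_1y_2g_2'(|y|^2)$.

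By Assumption 1, every derivative of $(s,t)\mapsto\psi_0(e^s,e^t)$ is bounded by a constant times the integrable function $e^{s+t}(1+e^{2s}+e^{2t})^{-1-\epsilon}$. Its Fourier transform is therefore integrable. Fourier inversion expresses $\psi_0$ as an integral of products of functions $\operatorname{sgn}(y)|y|^{i\alpha}$ against a finite complex measure. Taking real parts gives (1).

**Proof of (c).** By symmetry take $j=1$. By (a), we may assume $|\rho|\le1/2$, in which case $\mathcal E$ falls under Case 1. Let $\Psi_n=P_n\zeta$, $\Psi=\mathrm E\Psi_n$ and $L=P_n\iota$. Expanding $\Psi_n(\hat\theta)=0$ to one more order gives
$$\hat\theta-\theta=L+Q+F^*,\qquad Q=-B^{-1}\big\{(\nabla\Psi_n-B)L+\tfrac12\nabla^2\Psi[L,L]\big\}. \tag{8}$$
Here $F^*=O(\Delta^3)$ on $\mathcal E$, so $\|F^*\|_8\le Cn^{-3/2}$.

The correlation coordinate $Q_{12}$ is a sum of a fixed number of products $(P_n\phi)(P_n\chi)$. The functions $\phi,\chi$ depend on $\rho$ and are centred under $\rho$. They and their first three $\rho$-derivatives are uniformly bounded. Let $\mathcal G=\sigma(\mathbf S,z_1)$, and let a bar denote conditional expectation given $(S,Z_1)$. Whatever the correlation of the data,
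$$\mathrm E\{(P_n\phi)(P_n\chi)\mid\mathcal G\}=(P_n\bar\phi)(P_n\bar\chi)+n^{-1}P_n(\overline{\phi\chi}-\bar\phi\bar\chi). \tag{$*$}$$

The law of $(\mathbf S,z_1)$ does not depend on $\rho$. Hence $e(\rho)=\mathrm E_\rho(F_{12}\mid\mathcal G)$ is a curve in a fixed $L_2$ space. For the same reason, the total $\rho$-derivatives of $\bar\phi$ and $\bar\chi$ are centred. By (7), the averages of these functions and of their derivatives have $L_4$ norm $O(n^{-1/2})$. Thus $(*)$ shows that $\rho\mapsto\mathrm E_\rho(Q_{12}\mid\mathcal G)$ is $(C/n)$-Lipschitz in $L_2$. Changing the sign of $z_2$ shows that $e(0)=0$. Therefore
$$\|e(\rho)\|_2\le C(|\rho|/n+n^{-3/2}),$$
which proves (c) for $|\rho|\ge n^{-1/2}$.

For smaller $|\rho|$ we first show that $\|e'''(\rho)\|_2\le C$. Fix $\rho$ and regard
$$\hat\rho=(\rho+P_n\psi_\rho+Q_{12})+F_{12}^*$$
as an identity between bounded functions of the data. Take conditional expectations under a correlation $\tau$, and differentiate three times in $\tau$ at $\tau=\rho$. By (7) and $(*)$, the bracket contributes $O(1)$ in $L_2$. The last term contributes
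$$\mathrm E_\rho\{F_{12}^*(l'^3+3l'l''+l''')\mid\mathcal G\},$$
where $l$ is the conditional log-likelihood of $z_2$. In each fixed $L_q$, we have $l'=O(\sqrt n)$ and $l'',l'''=O(n)$. By Hölder's inequality, this contribution is also $O(1)$. Finally, (7) bounds the third total derivative of $\mathrm E_\rho(\rho+P_n\psi_\rho\mid\mathcal G)$. Hence $\|e'''\|_2\le C$.

On $[-n^{-1/2},n^{-1/2}]$, Landau's interpolation inequality, applied to the inner products of $e$ with unit vectors of $L_2$, now gives
$$\sup\|e'\|_2\le C\big(n^{1/2}\sup\|e\|_2+n^{-1}\sup\|e'''\|_2\big)\le C/n.$$
Since $e(0)=0$, this completes the proof. ∎

### A.2 Proof of Theorem 2

We begin with a form of the information inequality.

**Lemma 2.** *Let a direction $a$ in the parameter space induce the changes $(\dot\mu,\dot\Sigma)$. There is a random variable $\ell$ with*
$$\mathrm E(\iota\ell)=a,\qquad \mathrm E\ell^2=\mathrm E(S^{-2})\,\dot\mu^\top\Sigma^{-1}\dot\mu+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2.$$

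*Proof.* Take for $\ell$ the directional score of the conditional model $X\mid S\sim N(\mu,S^2\Sigma)$. Its second moment is as stated, and is finite because $\mathrm ES^{-2}=2\pi f_2(0)$. Differentiating $\mathrm E_\theta\zeta(X,\theta)=0$ gives $\mathrm E(\zeta\ell)+Ba=0$. ∎

For standardized data under Assumption 2, we have $|\dot\mu|+\|\dot\Sigma\|_F\le C_K|a|$. Applying the Cauchy–Schwarz inequality to $\mathrm E(a^\top\iota\,\ell)=|a|^2$ gives
$$s^2:=a^\top\Gamma a\ge c_K|a|^2. \tag{9}$$

Part (i) of the next lemma is known; see Guo and Zhang (2019) [9] for the scalar case. Part (ii) is the extension to pairs that we need.

**Lemma 3.**

*(i) For square integrable $\phi_j=\phi_j(z_j)$, we have $\operatorname{Var}(\sum_j\phi_j)\le\|R\|\sum_j\operatorname{Var}\phi_j$.*

*(ii) Let Assumption 2 hold. Suppose that $\phi_{jk}=\phi_{kj}$ is a function of $(\mathbf S,z_j,z_k)$, and that $\|\phi_{jk}\|_2\le1$ and $\|\mathrm E(\phi_{jk}\mid\mathbf S,z_j)\|_2\le|\rho_{jk}|$ for all $j\ne k$. Then*
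$$\mathrm E\operatorname{Var}\Big(\sum_{j<k}a_{jk}\phi_{jk}\Bigm|\mathbf S\Big)\le C_K\sum_{j<k}a_{jk}^2.$$

*Proof.* With $\mathbf S$ held fixed, let $\phi^{(m)}$ be the projection of $\phi$ on the $m$-th Wiener chaos of $(z_1,\dots,z_p)$. This projection is a polynomial and commutes with conditioning on any set of columns (Janson (1997) [12]). Writing $\nabla_j$ for the gradient in $z_j$, Gaussian integration by parts gives
$$m\,\mathrm E(\phi^{(m)})^2=\sum_{j,k}\rho_{jk}\,\mathrm E\langle\nabla_j\phi^{(m)},\nabla_k\phi^{(m)}\rangle. \tag{10}$$
The right side is at most $\|R\|\sum_j\mathrm E|\nabla_j\phi^{(m)}|^2$. Apply this to $\phi=\sum_j\phi_j$, divide by $m$ and sum over $m\ge1$. This proves (i).

For (ii), put $a_{kj}=a_{jk}$ and introduce the Hilbert space valued variables
$$D_{jk}=\big(m^{-1/2}\nabla_j\phi_{jk}^{(m)}\big)_{m\ge1}.$$
Since $1-|\rho_{jk}|\ge1/K$, identity (10) gives $\mathrm E|D_{jk}|^2\le K$. It also bounds the required variance by
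$$K\sum_j\mathrm E\Big|\sum_{k\ne j}a_{jk}D_{jk}\Big|^2.$$

Fix $j$ and condition on $(\mathbf S,z_j)$. Each $D_{jk}$ is then a function of the single column $z_k$. The conditional row covariance is a Schur complement of $R$, so its eigenvalues lie in $[1/K,K]$ and its correlation matrix has norm at most $K^2$. By (i), applied coordinatewise, the expected conditional variance of the inner sum is at most $K^3\sum_ka_{jk}^2$.

It remains to bound the conditional mean. Put $\chi_{jk}=\mathrm E(\phi_{jk}\mid\mathbf S,z_j)$. Write $z_k$ as $\rho_{jk}z_j$ plus a Gaussian vector independent of $z_j$, and differentiate $\chi_{jk}^{(m)}$. This yields
$$\mathrm E(D_{jk}\mid\mathbf S,z_j)=\big(m^{-1/2}\nabla_j\chi_{jk}^{(m)}\big)_{m\ge1}-\rho_{jk}\,\mathrm E(D_{kj}\mid\mathbf S,z_j).$$
By (10) and the hypothesis, its $L_2$ norm is at most $(1+\sqrt K)|\rho_{jk}|$. Since $\sum_k\rho_{jk}^2\le K$, the conditional mean of the inner sum has squared $L_2$ norm at most $C_K\sum_ka_{jk}^2$. Summing over $j$ proves (ii). ∎

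We now prove Theorem 2. By equivariance, take standardized data and $|a|=1$. Let $a_{jk}$ denote the weight on $\rho_{jk}$, and put $\xi=a^\top\iota$. Then $T_a=\sqrt n\,(P_n\xi+a^\top F)/s$.

**The remainder.** Apply Lemma 3(i), conditionally on $\mathbf S$, to the marginal coordinates of $F$. By Theorem 1(a) and (c), Lemma 3(ii) applies to the correlation coordinates after multiplication by $n/C$. We obtain
$$\|a^\top F-\mathrm E(a^\top F\mid\mathbf S)\|_2\le C_K/n. \tag{11}$$
Theorem 1 and the bound $\|R\|_F^2\le Kp$ also give
$$\|\mathrm E(a^\top F\mid\mathbf S)\|_2\le\frac Cn\Big(\sqrt p+\sum_{j<k}|a_{jk}\rho_{jk}|\Big)\le\frac{C_K\sqrt p}n. \tag{12}$$

**The linear term.** For a single observation $Y=SZ$, write $\xi=\xi_0+\xi_1$, where
$$\xi_0=\sum_{j<k}a_{jk}\big[\psi_0(Y_j,Y_k)-\mathrm E\{\psi_0(Y_j,Y_k)\mid S\}\big].$$
By oddness and (7), these conditional means are $O(|\rho_{jk}|)$. Theorem 1(b) therefore gives $|\xi_1|\le C_K\sqrt p$.

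We claim that $\|\xi_0\|_4\le C_K$. By (1) and Minkowski's inequality, it suffices to condition on $S$ and bound the centred $L_4$ norm of $U^\top AV$. Here $A=((a_{jk}))$ is strictly upper triangular, $U_j=u_\lambda(SZ_j)$ and $V_j=v_\lambda(SZ_j)$.

Following a device of Barber and Kolar (2018) [2], write $Z=Z'+K^{-1/2}Z''$, with independent $Z'\sim N(0,R-I/K)$ and $Z''\sim N(0,I)$. Let $\bar U,\bar V$ be the conditional means given $Z'$, and put $U^\circ=U-\bar U$ and $V^\circ=V-\bar V$. Each of $\bar U_j,\bar V_j$ is an odd, $\sqrt K$-Lipschitz function of $Z_j'$. Applying (F2) to each row and column of $A$ gives
$$\|A\bar V\|_4+\|A^\top\bar U\|_4\le C_K\|A\|_F\le C_K.$$
Another application of (F2) bounds the centred $L_4$ norm of $\bar U^\top A\bar V$ by $C_K$.

Given $Z'$, the pairs $(U_j^\circ,V_j^\circ)$ are independent, bounded and centred. For martingale differences, Burkholder's inequality gives $\|\sum d_k\|_4^2\le C\sum\|d_k\|_4^2$. Used conditionally on $Z'$, it bounds $U^{\circ\top}A\bar V$ and $\bar U^\top AV^\circ$ by $C_K$ in $L_4$. Used twice, it bounds $\sum_kV_k^\circ\sum_{j<k}a_{jk}U_j^\circ$ by $C\|A\|_F$. This proves the claim.

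By (9), we now have $\|\xi_0\|_4\le C_Ks$ and $\|\xi_1\|_2\le C_Ks$. Hence
$$\mathrm E|\xi|^3\le4\,\mathrm E|\xi_0|^3+C_K\sqrt p\,\mathrm E\xi_1^2\le C_K\sqrt p\,s^3.$$
Combining (F1), (9), (11) and (12),
$$d_W(T_a)\le\frac{\mathrm E|\xi|^3}{s^3\sqrt n}+\frac{\sqrt n\,\|a^\top F\|_2}{s}\le C_K\sqrt{p/n}.\qquad∎$$

### A.3 Proof of Theorem 3

The next lemma adapts the variational method of Catoni and Giulini (2017) [4] and Zhivotovskiy (2024) [22].

**Lemma 4.** *Let $r\ge1$. Suppose that each of the random vectors $W\in\{U,V\}$ satisfies $|W|^2\le r$ and $\mathrm Ee^{\langle x,W\rangle}\le e^{|x|^2/2}$ for all $x$. Then, for i.i.d. copies of $(U,V)$,*
$$\big(\mathrm E\|P_n(UV^\top)-\mathrm EUV^\top\|^2\big)^{1/2}\le C(\sqrt{r/n}+r/n).$$

*Proof.* Put $\phi_{x,y}=x^\top(UV^\top-\mathrm EUV^\top)y$. For unit vectors $u,v$, let $\nu_{u,v}=N(u,I/r)\otimes N(v,I/r)$. Its Kullback–Leibler divergence from $\nu_{0,0}$ is $r$. Fix $\lambda,t>0$. By Markov's inequality and the Donsker–Varadhan formula, with probability at least $1-e^{-t}$,
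$$\lambda n\,P_n\phi_{u,v}\le n\int\log\mathrm Ee^{\lambda\phi_{x,y}}\,d\nu_{u,v}+r+t$$
simultaneously for all unit $u,v$. By Jensen's inequality, the integral is at most $\log\int\mathrm Ee^{\lambda\phi_{x,y}}d\nu_{u,v}$.

Under the joint law of $(x,y,U,V)$,
$$\mathrm Ee^{\alpha\langle x,U\rangle}=\mathrm Ee^{\alpha\langle u,U\rangle+\alpha^2|U|^2/(2r)}\le e^{\alpha^2},$$
and the same holds for $\langle y,V\rangle$. Thus $\phi_{x,y}$ is centred and has $L_q$ norm at most $Cq$ for all $q\geq1$. The integral is therefore at most $C\lambda^2$ for $\lambda\le c$. Take $\lambda=\min\{c,\sqrt{(r+t)/n}\}$ and integrate the resulting tail bound. ∎

The bound for $\hat\mu$ follows from Theorem 1. Let $\mathcal L$ be the matrix valued influence function of $\hat\Sigma$. Expanding $\hat\sigma_j\hat\sigma_k\hat\rho_{jk}$ and using Theorem 1(a) in each entry gives
$$\big(\mathrm E\|\hat\Sigma-\Sigma-P_n\mathcal L\|_F^2\big)^{1/2}\le C\operatorname{tr}\Sigma/n. \tag{13}$$

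As in the treatment of rank correlations by Mitra and Zhang [16], we compare $\mathcal L$ with its form at zero correlation. Put $\mathcal L^0_{jk}=\sigma_j\sigma_k\psi_0(Y_j,Y_k)$. For $j\ne k$, the entry $\mathcal L_{jk}$ is $\sigma_j\sigma_k\psi_{\rho_{jk}}$ plus $\sigma_{jk}$ times a bounded function. Hence $|\mathcal L_{jk}-\mathcal L^0_{jk}|\le C|\sigma_{jk}|$ by Theorem 1(b). This also holds for $j=k$. Consequently,
$$\mathrm E\|(P_n-\mathrm E)(\mathcal L-\mathcal L^0)\|_F^2\le C\|\Sigma\|_F^2/n\le C\|\Sigma\|^2r/n.$$

By (1), $\mathcal L^0=\|\Sigma\|\int U_\lambda V_\lambda^\top\,\pi(d\lambda)$, where $U_\lambda=\|\Sigma\|^{-1/2}(\sigma_ju_\lambda(Y_j))_j$ and $V_\lambda$ is defined similarly. Their squared lengths are at most $r$. Given $S$, their coordinates are centred by oddness. Apply (F3) with $q_j=\|\Sigma\|/\sigma_j^2$, followed by Hoeffding's lemma. This gives
$$\mathrm Ee^{\langle x,U_\lambda\rangle}\le\exp\Big(\sum_j\frac{q_jx_j^2\sigma_j^2}{2\|\Sigma\|}\Big)=e^{|x|^2/2},$$
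and likewise for $V_\lambda$. Lemma 4 and Minkowski's inequality complete the upper bound in (2).

For the lower bound, let $v$ be a leading unit eigenvector of $\Sigma$, and let $e$ be any unit vector. Use Lemma 2 with $\dot\mu=0$ and $\dot\Sigma=\Sigma(ev^\top+ve^\top)\Sigma$. Both $\mathrm E(e^\top\mathcal Lv\,\ell)$ and $\mathrm E\ell^2$ equal $\|\Sigma\|e^\top\Sigma e+(e^\top\Sigma v)^2$. Hence $\mathrm E(e^\top\mathcal Lv)^2\ge\|\Sigma\|e^\top\Sigma e$. Summing over an orthonormal basis gives $\mathrm E|P_n\mathcal Lv|^2\ge\|\Sigma\|^2r/n$, and (13) gives the lower bound.

Finally, apply (2) to the standardized data. By Chebyshev's inequality, positive definiteness fails with probability at most $C(\|R\|p/n+p^2/n^2)/\lambda_{\min}(R)^2$. This proves the last assertion when $p\le n$. For $p>n$ the assertion is trivial. ∎

### A.4 Proof of Theorem 4

We keep the notation of Section A.2. Under normality, each coordinate of $\iota$ is a constant plus a finite sum of polynomials multiplied by Gaussian functions, with coefficients smooth in $\rho$. Hence the marginal coordinates are Lipschitz, and $|\nabla_y(\psi_\rho-\psi_0)|\le C_K|\rho|$ for $|\rho|\le1-1/K$. It follows that
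$$|\nabla\xi_1|^2\le C+C_K\sum_j\Big(\sum_{k\ne j}|a_{jk}\rho_{jk}|\Big)^2\le C_K.$$
Since $\xi_1$ is centred, (F2) gives $\|\xi_1\|_4\le C_K$, and so $\mathrm E|\xi|^3\le C_Ks^3$. As $\mathbf S$ is now constant, (F1), (9) and (11) prove the first assertion.

For the lower bound, let $a$ put weight $p^{-1/2}$ on each standardized variance and no weight elsewhere. Lemma 3(i) gives $s^2\le CK$. In Appendix B we show that
$$\mathrm E\hat\sigma_j^2=1+b_\beta/n+O(n^{-3/2}),\qquad b_\beta<0.$$
Thus $|\mathrm ET_a|\ge c_K\sqrt{p/n}$ for $n\ge n_0$. The other inequalities follow from the definition of $d_W$ and Theorem 2.

If $p/n$ does not tend to zero, this mean stays away from zero along a subsequence, while $T_a-\mathrm ET_a\overset d\to N(0,1)$. Hence $T_a$ cannot converge to $N(0,1)$. ∎

### A.5 Proof of Theorem 5

Let $h(y)=(1+\beta)^{3/2}ye^{-\beta y^2/2}$, so that $\mathrm Eh'=1$ and $\mathrm Eh^2=\kappa$. This is the influence function of $\hat\mu_j$. Write $\bar h_j=P_nh(Y_j)$.

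At $\rho=0$, the last row of the bivariate matrix $B$ vanishes off the diagonal. With $\phi=-\zeta_5/B_{55}$, formula (8) therefore reads
$$Q_{12}=\{(P_n-\mathrm E)\nabla\phi\}L+\tfrac12(\mathrm E\nabla^2\phi)[L,L].$$
When the trial correlation $\tau$ is zero,
$$\phi=(\sigma_1\sigma_2)^{-\beta}\,h\Big(\frac{y_1-\mu_1}{\sigma_1}\Big)h\Big(\frac{y_2-\mu_2}{\sigma_2}\Big).$$

We claim that, for all $j\neq k$,
$$\hat\rho_{jk}=P_n\{h(Y_j)h(Y_k)\}-\bar h_j\bar h_k+F_{jk}^*+\text{a fixed finite sum of terms of types I and II}. \tag{14}$$
For fixed bounded centred functions $u,v,w$, the two types are:

- **Type I:** $\{P_nw(Y_j)\}\,P_n\{u(Y_j)v(Y_k)\}$, or the same with $j$ and $k$ exchanged.
- **Type II:** $P_n\{h(Y_j)h(Y_k)\}\,P_n\{u(Y_j)v(Y_k)\}$.

In the first term of $Q_{12}$, each location derivative contributes $-\bar h_1\bar h_2$ and a term of type I. Each scale derivative contributes a term of type I. The $\tau$-derivative is a finite sum of products of bounded univariate functions. Centring these factors gives terms of both types.

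For the second term, $\mathrm E\phi$ changes sign under each of the maps $(\mu_j,\tau)\mapsto(-\mu_j,-\tau)$, $j=1,2$. Its only quadratic Taylor terms are therefore $\mu_1\mu_2$, with coefficient one, and multiples of $\tau(\sigma_j^2-1)$. These contribute $\bar h_1\bar h_2$ and terms of type I. This proves (14).

Now form matrices from the error terms, with zero diagonals. The matrix $((F^*_{jk}))$ has Frobenius norm $O_P(pn^{-3/2})=o_P(1)$. A type I matrix is the product of a diagonal matrix of norm $O_P(\sqrt{\log p/n})$ and a matrix of norm $O_P(1)$, by Hoeffding's inequality and Lemma 4.

For a type II matrix $M$, we use
$$\mathrm E\|M\|^4\le\sum_{j,k,l,m}\mathrm E(M_{jk}M_{lk}M_{lm}M_{jm}).$$
Since $\mathrm EM_{jk}^4=O(n^{-4})$, terms with a repeated index contribute $O(p^3n^{-4})$.

For distinct indices, expand the eight averages. Each of the four factors carries one observation index for $h$ and one for $(u,v)$. The functions $u,v$ in type II come from the $\tau$-derivative, which is a constant plus a multiple of $e^{-\beta|y|^2/2}(1-|y|^2+\beta y_1^2y_2^2)$. They are therefore even. As $h$ is odd, a non-zero expectation requires the $h$-indices of adjacent factors to agree, so all four equal some $i$. If one $(u,v)$-index differs from $i$, centring forces the adjacent $(u,v)$-indices to equal it, so again all four agree. At most $n^2$ terms survive. Thus
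$$\mathrm E\|M\|^4=O(p^3n^{-4}+p^4n^{-6})\to0.$$

Let $\hat C$ be the mean-centred sample covariance matrix of the array $(h(Y_{ij}))$. By Hoeffding's inequality, its diagonal entries converge uniformly to $\kappa$ in probability. We have shown that
$$\|\hat R-(1-\kappa)I-\hat C\|\overset p\to0.$$
For $\gamma<1$, the theorem follows from (F4). For $\gamma\ge1$, apply (F4) to principal submatrices whose limiting ratio is arbitrarily close to $1$. Interlacing and $\hat C\succeq0$ then give $\lambda_{\min}(\hat C)\overset p\to0$. ∎

## Appendix B: Bias of the Variance Estimator under Normality

Put $q=1+\beta$, $u=1+2\beta$ and $m=2+\beta^2$. Let $Y\sim N(0,1)$, let $h$ be as in Section A.5, and let
$$\chi(y)=(y^2-1)e^{-\beta y^2/2}+\beta q^{-3/2}.$$
With $w=\sigma^{-2}$, the marginal estimating equations are
$$P_nh(\sqrt w(Y-\mu))=P_n\chi(\sqrt w(Y-\mu))=0.$$

Let $\Lambda(\mu,w)=\mathrm E\chi(\sqrt w(Y-\mu))$ and $\chi_w(y)=y\chi'(y)/2$. At $(0,1)$, Gaussian integration gives
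$$\Lambda_\mu=\Lambda_{\mu w}=0,\qquad\Lambda_w=\frac m{2q^{5/2}},\qquad\Lambda_{\mu\mu}=2\Lambda_w,\qquad\Lambda_{ww}=-\frac{3\beta(4+\beta^2)}{4q^{7/2}},$$
and
$$\begin{aligned}
\mathrm E\chi^2&=(2+4\beta^2)u^{-5/2}-\beta^2q^{-3},\\
\mathrm E\chi\chi_w&=(2-3\beta-2\beta^3)u^{-7/2}+\beta q^{-3/2}\Lambda_w,\\
\mathrm E\chi'h&=2(1+\beta+\beta^2)q^{3/2}u^{-5/2}.
\end{aligned}$$

The first order terms of $\hat w-1$ and $\hat\mu$ are $x=-P_n\chi/\Lambda_w$ and $\bar h=P_nh$. On $\mathcal E$,
$$\hat w-1=x-\Lambda_w^{-1}\big\{x\,(P_n-\mathrm E)\chi_w-\bar h\,P_n\chi'+\tfrac12\Lambda_{ww}x^2+\Lambda_w\bar h^2\big\}+O(\Delta^3),$$
and $\hat\sigma^2-1=-(\hat w-1)+x^2+O(\Delta^3)$. The complement of $\mathcal E$ is negligible by (3) and the moment bound. Taking expectations gives $\mathrm E\hat\sigma^2=1+b_\beta/n+O(n^{-3/2})$, with
$$b_\beta=\frac{\mathrm E\chi^2}{\Lambda_w^2}\Big(1+\frac{\Lambda_{ww}}{2\Lambda_w}\Big)-\frac{\mathrm E\chi\chi_w}{\Lambda_w^2}-\frac{\mathrm E\chi'h}{\Lambda_w}+\kappa=\frac q{m^3}\big(q^2u^{-7/2}A_\beta-N_\beta\big),$$
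where
$$\begin{aligned}
A_\beta&=-8+4\beta^2+30\beta^3+24\beta^4-12\beta^5+29\beta^6-4\beta^8,\\
N_\beta&=8\beta+8\beta^2+4\beta^3+4\beta^4+3\beta^5.
\end{aligned}$$
At $\beta=0$ this gives $-1$, the bias constant of the maximum likelihood estimator.

For $0<\beta\le1$, we have $4\beta^2+30\beta^3\le8\beta+32\beta^2$, $24\beta^4\le28\beta^3$ and $29\beta^6\le16\beta^4+15\beta^5$. Hence
$$A_\beta<8\beta+32\beta^2+28\beta^3+16\beta^4+15\beta^5+9\beta^6=(1+3\beta)N_\beta.$$
Since $N_\beta>0$ and $0<q^2u^{-7/2}\le u^{-3/2}\le(1+3\beta)^{-1}$, it follows that $b_\beta<0$.
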